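# Lipschitz lower semicontinuity and Aubin moduli for linear inequality systems under row-wise structured perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite and infinite linear inequality systems in $\mathbb R^n$ whose rows are perturbed independently, each in its own subspace and with its own norm. Without boundedness or Slater-type assumptions, we give point-based formulae for the Lipschitz lower semicontinuity and Lipschitz lower semicontinuity-star moduli of the feasible set mapping. For the Lipschitz (Aubin) modulus we give an exact limit formula, and a point-based one when the system is finite. This extends the results of Cánovas, Gisbert, Henrion and Parra on full, right-hand side and left-hand side perturbations. We also solve the case they left open. If the left-hand side coefficients are bounded and the origin is the only feasible point, then the Lipschitz modulus under left-hand side perturbations is $0$ or $\infty$, and an interiority condition decides which. For unbounded coefficients, every positive value can occur.

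**Keywords:** Variational analysis; Lipschitz lower semicontinuity; Aubin property; Feasible set mapping; Structured perturbations; Semi-infinite programming

## 1. Introduction

We study how fast the solution set of a linear inequality system

$$\{\bar a_t'x\le \bar b_t,\ t\in T\} \tag{1}$$

can change when its coefficients are perturbed. Here $x\in\mathbb R^n$, the prime stands for transposition, and $T$ is any nonempty set. Nothing is assumed about the dependence of the coefficients on $t$.

Estimates of this kind go back to Hoffman [14] and Robinson [19]. For bounded $\{\bar a_t,\ t\in T\}$, the Lipschitz modulus of the feasible set mapping under full perturbations was computed in [7]. Right-hand side (RHS) perturbations of infinite linear and convex systems are treated in [9,16], and perturbations measured by the Hausdorff distance in [2]. Qualitative results are available for left-hand side (LHS) perturbations of continuous systems [11] and for systems with an exact constraint set [1]. The recent papers [5,6] deal with Lipschitz upper semicontinuity under full perturbations.

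The closest antecedent of our work is the paper of Cánovas, Gisbert, Henrion and Parra [8]. It compares the Aubin property with two weaker notions, Lipschitz lower semicontinuity (Lipschitz-lsc) and Lipschitz lower semicontinuity-star (Lipschitz-lsc\*). For bounded $\{\bar a_t,\ t\in T\}$, it computes the three moduli under full, RHS and LHS perturbations, with one exception. The Lipschitz modulus under LHS perturbations is left open when $T$ is infinite and the feasible set is $\{0_n\}$. Equality of the three moduli is also known for mappings with convex graph [10, Proposition 2.2], but perturbing the $\bar a_t$ destroys this convexity in general.

In each framework of [8], all rows are perturbed in the same way. This excludes fixed sparsity patterns, relative errors, and systems in which some rows are exact. We allow every row its own subspace of perturbations and its own norm. The strong Slater condition then no longer decides stability. Its role is taken by the affine hull $A$ of the points that remain feasible under all sufficiently small perturbations. Our results are as follows.

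- For every system and every row-wise structure, Lipschitz-lsc holds at a feasible point exactly when that point lies in $A$. Lipschitz-lsc\* holds exactly when $A$ contains the whole feasible set. When finite, both moduli are given by one point-based formula (Theorem 2).
- If $T$ is finite, the Lipschitz modulus equals the Lipschitz-lsc\* modulus (Theorem 3). For arbitrary $T$ it is an exact limit involving the nominal rows near the reference point (Theorem 4). This limit becomes more explicit when all rows share one structure (Theorem 5).
- We solve the open problem of [8] (Theorem 7). The solution shows that the finite values reported in [8, Example 4] have to be replaced by $\infty$.

Section 2 collects the tools. Sections 3 and 4 deal with general row-wise perturbations, Section 5 with a structure common to all rows, and Section 6 with LHS perturbations.

## 2. Basic concepts and preliminary results

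### 2.1. Perturbation setting

The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with closed balls $\mathbb B_\varepsilon(x)$, dual norm $\|\cdot\|_*$ and dual distance $d_*$. The symbols conv, cone, aff, cl, int and ri have their usual meaning, cones being convex and containing the origin. We write $[\alpha]_+:=\max\{\alpha,0\}$. For nonnegative quantities we agree that $\inf\emptyset=\infty$, $\sup\emptyset=0$, $0/0=0$, $c/\infty=0$, and $c/0=\infty$ if $c>0$.

Let $\mathcal A$ be the space of affine functions $g(x)=u'x-v$ on $\mathbb R^n$. We identify $g$ with $(u,v)\in\mathbb R^{n+1}$ and write $\nabla g=u$. For an affine subspace $H$, the set of $g\in\mathcal A$ vanishing on $H$ is denoted by $H^\perp$. Put

$$\ell_t(x):=\bar a_t'x-\bar b_t,\qquad f:=\sup_{t\in T}\ell_t .$$

The *strong Slater constraint qualification* (SSCQ) means that $f$ takes a negative value.

**Definition 1.** A *row-wise structure* assigns to each $t\in T$ a linear subspace $L_t\subset\mathcal A$, possibly $\{0\}$, and a norm $|\cdot|_t$ on $L_t$, with closed unit ball $B_t$. The structure is *uniform* if $(L_t,|\cdot|_t)=(L,|\cdot|)$ does not depend on $t$.

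The parameter space $\Theta$ consists of all $e=(e_t)\in\prod_tL_t$ with $\|e\|:=\sup_t|e_t|_t<\infty$. The feasible set mapping $\mathcal F:\Theta\rightrightarrows\mathbb R^n$ and the nominal feasible set are

$$\mathcal F(e):=\{x\mid \ell_t(x)+e_t(x)\le0\ \ \forall t\in T\},\qquad F:=\mathcal F(0).$$

The graph of $\mathcal F$ is closed. The structure enters our formulae mainly through the Lipschitz continuous convex functions

$$p_t(x):=\max_{w\in B_t}w(x)=\max_{w\in B_t}|w(x)|.$$

The zero set of each $p_t$ is an affine subspace, possibly empty.

The full, RHS and LHS perturbations of [8] are the uniform structures with $p_t(x)=\|x\|+1$, $p_t(x)=1$ and $p_t(x)=\|x\|$, respectively. Entrywise tolerances $\omega_{tj}\ge0$, with zero tolerance for exact entries, give $p_t(x)=\omega_{t0}+\sum_{j=1}^n\omega_{tj}|x_j|$.

For $\delta,\varepsilon>0$ we consider the sets

$$R_\delta:=\bigcap_{\|e\|\le\delta}\mathcal F(e)=\{x\mid \ell_t(x)+\delta p_t(x)\le0\ \ \forall t\in T\},$$

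$$W_\varepsilon:=\bigcup_{\|e\|\le\varepsilon}\mathcal F(e)=\{x\mid \ell_t(x)\le\varepsilon p_t(x)\ \ \forall t\in T\}.$$

They are familiar from robust optimization and interval analysis [3,12,20]. Finally, define

$$R:=\bigcup_{\delta>0}R_\delta,\qquad A:=\operatorname{aff}R\qquad(\operatorname{aff}\emptyset:=\emptyset).$$

### 2.2. Lipschitz properties and their moduli

Let $\bar x\in F$, and consider the estimate

$$d(x,\mathcal F(e^2))\le k\|e^1-e^2\|\qquad\text{for }\|e^1\|,\|e^2\|\le\varepsilon,\ \ x\in\mathcal F(e^1)\cap\mathbb B_\varepsilon(\bar x). \tag{2}$$

**Definition 2** (see [8,17]). The mapping $\mathcal F$ has the *Aubin property* at $(0,\bar x)$ if (2) holds for some $k,\varepsilon>0$. It is *Lipschitz-lsc\** there if this is true with $e^1=0$ fixed. It is *Lipschitz-lsc* there if this is true with both $e^1=0$ and $x=\bar x$ fixed.

The respective infima of the constants $k$ are the moduli

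$$\operatorname{lip}\mathcal F(0,\bar x)\ \ge\ \operatorname{liplsc}^*\mathcal F(0,\bar x)\ \ge\ \operatorname{liplsc}\mathcal F(0,\bar x). \tag{3}$$

The moduli at another point $(e,x)$ of the graph are obtained by taking $(\ell_t+e_t)_{t\in T}$ as the nominal system. We call $\mathcal F$ *inner semicontinuous* at $(0,\bar x)$ if $d(\bar x,\mathcal F(e))\to0$ as $e\to0$.

The result we extend uses the set

$$C_{\bar x}:=\{u\in\mathbb R^n\mid u'(\cdot-\bar x)\in\operatorname{cl}\operatorname{conv}\{\ell_t,\ t\in T\}\}.$$

**Theorem 1** ([8, Theorems 4–6]). *Let $\{\bar a_t,\ t\in T\}$ be bounded and $\bar x\in F$. Under full or RHS perturbations, and under LHS perturbations if $\bar x\neq0_n$, the three moduli in (3) equal $p(\bar x)/d_*(0_n,C_{\bar x})$, where $p$ is the common function $p_t$.*

Our proofs do not use Theorem 1.

### 2.3. Preparatory results

**Lemma 1** (Extended Farkas Lemma, [13, Corollary 3.1.2]). *Let $\{g_i\le0,\ i\in I\}$ be a consistent system of affine inequalities in finitely many variables. An affine function is nonpositive on its solution set if and only if it belongs to $\operatorname{cl}\operatorname{cone}\{g_i,\ i\in I;\ -1\}$.*

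The next lemma is a version of a known principle: under row-wise uncertainty, the robust problem is no worse than its worst instance [3,20]. We prove the form we need.

**Lemma 2.** *Let $U_t\subset\mathcal A$, $t\in T$, be nonempty and convex, and let $S:=\{y\mid g(y)\le0\ \forall g\in\bigcup_tU_t\}$. Then, for all $x\in\mathbb R^n$,*

$$d(x,S)=\sup_{(g_t)\in\prod_tU_t}d\big(x,\{y\mid g_t(y)\le0\ \forall t\in T\}\big).$$

*In particular,*

$$d(x,R_\delta)=\sup_{\|e\|\le\delta}d(x,\mathcal F(e)). \tag{4}$$

**Proof.** The inequality "$\ge$" is clear. Let $0\le r<d(x,S)$. By compactness, $\mathbb B_r(x)$ is covered by finitely many sets $\{g^j>0\}$ with $g^j\in U_{t_j}$. The compact convex set $\{(g^j(y))_j\mid y\in\mathbb B_r(x)\}$ therefore misses the nonpositive orthant. By strict separation, some convex combination of the $g^j$ is positive on $\mathbb B_r(x)$.

Since each $U_t$ is convex, we can group the terms with equal index and write this combination as $\sum_t\lambda_tg_t$ with $g_t\in U_t$. For the remaining indices choose $g_t\in U_t$ arbitrarily. The system $\{g_t\le0,\ t\in T\}$ has no solution in $\mathbb B_r(x)$, which proves "$\le$". For (4), take $U_t=\ell_t+\delta B_t$. □

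The following is a form of the standard infinitesimal criteria for metric regularity (cf. [15]).

**Lemma 3.** *For $\bar x\in F$, with the point $(0,\bar x)$ itself admitted in the upper limit,*

$$\operatorname{lip}\mathcal F(0,\bar x)=\limsup_{(e,x)\to(0,\bar x),\ x\in\mathcal F(e)}\operatorname{liplsc}\mathcal F(e,x).$$

**Proof.** The inequality "$\ge$" follows from (2). Conversely, suppose that $\operatorname{liplsc}\mathcal F(e,z)<k$ whenever $\|e\|\le r$ and $z\in\mathcal F(e)\cap\mathbb B_r(\bar x)$. We verify (2) for $\varepsilon:=r/(1+2k)$.

Given $e^1,e^2,x$ as in (2), put $e(s):=e^1+s(e^2-e^1)$ and $c:=k\|e^2-e^1\|$. The set

$$J:=\{s\in[0,1]\mid d(x,\mathcal F(e(s)))\le cs\}$$

contains $0$. It is closed because the graph of $\mathcal F$ is closed and balls in $\mathbb R^n$ are compact. Let $s:=\max J$, and choose $z\in\mathcal F(e(s))$ with $\|z-x\|\le cs$. Then $\|z-\bar x\|\le r$.

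If $s<1$, Lipschitz lower semicontinuity at $(e(s),z)$ gives $d(z,\mathcal F(e(\tilde s)))\le c(\tilde s-s)$ for $\tilde s>s$ close to $s$. Such $\tilde s$ belong to $J$, a contradiction. Hence $1\in J$. □

The next lemma provides the dual form of our formulae.

**Lemma 4.** *Let $H$ be an affine subspace, $x\in F\cap H$, and $\pi_t\ge0$ for $t\in T$. Define*

$$G:=\{(y,\delta)\in H\times\mathbb R\mid \ell_t(y)+\delta\pi_t\le0\ \forall t\in T\},$$

$$D:=\big\{u\mid (u'(\cdot-x),1)\in\operatorname{cl}\big(\operatorname{cone}\{(\ell_t,\pi_t),\ t\in T\}+H^\perp\times\{0\}\big)\big\}.$$

*Then $u\in D$ if and only if $u'(y-x)+\delta\le0$ on $G$. Moreover,*

$$\inf\{\|y-x\|/\delta\mid (y,\delta)\in G,\ \delta>0\}=1/d_*(0_n,D).$$

**Proof.** Note that $(x,0)\in G$. By Lemma 1, the inequality $u'(y-x)+\delta\le0$ holds on $G$ if and only if $(u'(\cdot-x),1)$ is a limit of finite sums $\sum_t\lambda_t(\ell_t,\pi_t)+(g-c,0)$ with $\lambda_t\ge0$, $g\in H^\perp$ and $c\ge0$. Evaluation at $x$ gives $\sum_t\lambda_t\ell_t(x)-c\to0$. Both terms are nonpositive, so $c\to0$. This proves the first assertion.

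Let $\gamma\in[0,\infty)$. The infimum is at least $1/\gamma$ if and only if $G$ misses the open convex set $O:=\{(y,\delta)\mid\delta>\gamma\|y-x\|\}$. Since $(x,0)\in G\cap\operatorname{cl}O$, this happens if and only if some function $u'(y-x)+\beta\delta$ is nonpositive on $G$ and positive on $O$. As $(x,1)\in O$, we may normalize $\beta=1$. The two conditions then read $u\in D$ and $\|u\|_*\le\gamma$. Since $D$ is closed, the formula follows. □

For $H=\mathbb R^n$ and $\pi_t\equiv1$, normalizing the weights shows that $D=C_x$. Therefore, for $x\in F$,

$$u\in C_x\iff u'(y-x)\le f(y)\quad\forall y\in\mathbb R^n. \tag{5}$$

In particular, SSCQ fails if and only if $0_n\in C_x$.

The last lemma replaces both SSCQ and boundedness. It produces a single point whose slack in each row controls the whole function $p_t$ on an affine subspace.

**Lemma 5.** *Let $z_0,\dots,z_m$ be affinely independent, with affine hull $H$. Suppose that there are $y_0,\dots,y_m\in H$ and $\delta>0$ such that $\ell_t(y_i)+\delta p_t(z_i)\le0$ for all $t$ and $i$. Then there are $\hat x\in F\cap H$ and $K>0$ such that, with $s_t:=-\ell_t(\hat x)$,*

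$$|p_t(y)-p_t(z)|\le Ks_t\|y-z\|,\qquad p_t(y)\le K(1+\|y-\hat x\|)s_t \tag{6}$$

*for all $t\in T$ and $y,z\in H$. Moreover, $F\cap H\subset A$.*

**Proof.** Let $\hat x$ be the barycenter of the $y_i$. Adding the assumed inequalities gives

$$\sum_{i=0}^m p_t(z_i)\le\frac{m+1}{\delta}\,s_t .$$

Let $\alpha_0,\dots,\alpha_m$ be the barycentric coordinates on $H$ with respect to the $z_i$. They are affine functions that do not depend on $t$. For $w\in B_t$ and $y\in H$ we have $w(y)=\sum_i\alpha_i(y)w(z_i)$ and $|w(z_i)|\le p_t(z_i)$. Hence there is $K$, independent of $t$ and $w$, such that

$$|w(\hat x)|\le Ks_t,\qquad |w(y)-w(z)|\le Ks_t\|y-z\|\quad\forall y,z\in H.$$

Taking maxima over $w\in B_t$ yields (6).

Now let $x\in F\cap H$, and put $x_\lambda:=(1-\lambda)x+\lambda\hat x$ for $0<\lambda\le1$. Then $\ell_t(x_\lambda)\le-\lambda s_t$ and $p_t(x_\lambda)\le K(1+\|x-\hat x\|)s_t$ for all $t$. Thus $x_\lambda\in R$, and so $x\in\operatorname{cl}R\subset A$. □

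## 3. Lower Lipschitz moduli under row-wise perturbations

In this section the system and the row-wise structure are arbitrary. For $\bar x\in F\cap A$, define

$$D_{\bar x}:=\big\{u\in\mathbb R^n\mid (u'(\cdot-\bar x),1)\in\operatorname{cl}\big(\operatorname{cone}\{(\ell_t,p_t(\bar x)),\ t\in T\}+A^\perp\times\{0\}\big)\big\}$$

and

$$\kappa(\bar x):=\frac1{d_*(0_n,D_{\bar x})}=\inf\left\{\frac{\|y-\bar x\|}{\delta}\ \middle|\ y\in A,\ \delta>0,\ \ell_t(y)+\delta p_t(\bar x)\le0\ \forall t\in T\right\}. \tag{7}$$

The second equality is Lemma 4.

If $A\ne\emptyset$, choose affinely independent points of $R$ that span $A$. They lie in a common $R_\delta$, so Lemma 5 applies with $y_i=z_i$ and $H=A$. In this section, $\hat x$, $K$ and $s_t$ refer to that choice. We begin with an Aubin-type estimate for points of $A$.

**Proposition 1.** *Let $\bar x\in F\cap A$. Then $\kappa(\bar x)<\infty$. For every $k>\kappa(\bar x)$ there is $\varepsilon>0$ such that (2) holds under the additional restriction $x\in A$.*

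**Proof.** By (6), the pair $(\hat x,\delta)$ is admissible in (7) for small $\delta$. Hence $\kappa(\bar x)<\infty$.

Take an admissible pair $(y,\delta)$ with $\|y-\bar x\|<k\delta$. Replace it by $((1-\eta)y+\eta\hat x,(1-\eta)\delta)$ with $\eta>0$ small. The new pair, still denoted by $(y,\delta)$, satisfies

$$y\in A,\qquad\|y-\bar x\|<k\delta,\qquad \ell_t(y)+\delta p_t(\bar x)\le-\eta s_t\quad\forall t\in T.$$

Choose $\varepsilon>0$ such that $\|y-\bar x\|+\varepsilon\le k\delta$ and $\varepsilon K(1+\|y-\hat x\|+\delta)\le\eta$.

Let $e^1,e^2,x$ be as in (2), with $x\in A$. By (6),

$$(\ell_t+e^2_t)(y)+\delta p_t(x)\le \ell_t(y)+\varepsilon K(1+\|y-\hat x\|)s_t+\delta p_t(\bar x)+\delta K\varepsilon s_t\le0 .$$

With $\rho:=\|e^1-e^2\|$ we also have $(\ell_t+e_t^2)(x)\le\rho\,p_t(x)$. As in Robinson's argument [18], we move from $x$ towards $y$. The point $z:=(\delta x+\rho y)/(\delta+\rho)$ lies in $\mathcal F(e^2)$, and $\|z-x\|\le\rho\|y-x\|/\delta\le k\rho$. □

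We can now compute both lower moduli.

**Theorem 2.** *Consider any system (1) with any row-wise structure, and let $\bar x\in F$.*

*(i) If $\bar x\in A$, then*

$$\operatorname{liplsc}\mathcal F(0,\bar x)=\frac1{d_*(0_n,D_{\bar x})}<\infty .$$

*If $\bar x\notin A$, then $\mathcal F$ is not inner semicontinuous at $(0,\bar x)$, and all three moduli are infinite.*

*(ii) If $F\subset A$, then $\operatorname{liplsc}^*\mathcal F(0,\bar x)=1/d_*(0_n,D_{\bar x})$. Otherwise, $\operatorname{liplsc}^*\mathcal F(0,\bar x)=\infty$.*

*(iii) If $W_\varepsilon\cap\mathbb B_\varepsilon(\bar x)\subset A$ for some $\varepsilon>0$, then all three moduli equal $1/d_*(0_n,D_{\bar x})$.*

**Proof.** (i) If $\bar x\notin A$, then (4) gives

$$\sup_{\|e\|\le\delta}d(\bar x,\mathcal F(e))\ge d(\bar x,A)>0\qquad\forall\delta>0,$$

so inner semicontinuity fails.

Let $\bar x\in A$. Proposition 1 yields $\operatorname{liplsc}\mathcal F(0,\bar x)\le\kappa(\bar x)<\infty$. For the reverse inequality, take $k>\operatorname{liplsc}\mathcal F(0,\bar x)$. By (4), for each small $\delta>0$ there is $y\in R_\delta\subset A$ with $\|y-\bar x\|\le k\delta$. Put $\theta:=Kk\delta^2$. By (6),

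$$\ell_t(y)+\delta p_t(\bar x)\le\delta\big(p_t(\bar x)-p_t(y)\big)\le\theta s_t\qquad\forall t\in T.$$

Hence the pair $\big((y+\theta\hat x)/(1+\theta),\ \delta/(1+\theta)\big)$ is admissible in (7), and

$$\kappa(\bar x)\le\frac{\|y-\bar x\|+\theta\|\hat x-\bar x\|}{\delta}\le k+Kk\delta\|\hat x-\bar x\| .$$

Letting $\delta\downarrow0$ gives $\kappa(\bar x)\le k$.

(ii) If $F\subset A$, apply Proposition 1 with $e^1=0$, and use (i) and (3). If $F\not\subset A$, convexity of $F$ shows that every neighborhood of $\bar x$ contains a point $x\in F\setminus A$. By (i), $\mathcal F$ is not inner semicontinuous at $(0,x)$. Thus it is not Lipschitz-lsc\* at $(0,\bar x)$.

(iii) For a small enough radius, every $x$ occurring in (2) lies in $A$. Proposition 1 then gives $\operatorname{lip}\mathcal F(0,\bar x)\le\kappa(\bar x)$, and we conclude by (i) and (3). □

Thus, under row-wise perturbations, inner semicontinuity always holds at a linear rate when it holds at all. Likewise, Lipschitz-lsc\* at one feasible point is equivalent to inner semicontinuity at all feasible points, that is, to Berge lower semicontinuity of $\mathcal F$ at $0$.

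The next example shows that $A$ affects the value of the modulus, and not only its finiteness.

**Example 1.** In Euclidean $\mathbb R^3$, consider

$$x_3+\alpha x_2\le0,\qquad -x_3\le0,\qquad x_1+x_2\le\beta,$$

with parameter $(\alpha,\beta)$ near $(0,0)$, measured in the maximum norm. Here $p_1(x)=|x_2|$, $p_2=0$ and $p_3=1$. Hence $R=\{(x_1,0,0)'\mid x_1<0\}$, and $A$ is the first coordinate axis, which does not contain $F$. Theorem 2 gives

$$\operatorname{liplsc}\mathcal F(0,0_3)=1,\qquad \operatorname{liplsc}^*\mathcal F(0,0_3)=\infty .$$

Omitting the restriction $y\in A$ in (7) would give the wrong value $1/\sqrt2$. In the frameworks of [8], these two moduli can differ only when the first is zero.

## 4. The Lipschitz modulus under row-wise perturbations

We start with finite systems, for which Theorem 2(iii) turns out to cover every case in which the Aubin property holds. The following result extends [8, Corollary 1] from LHS perturbations to all row-wise structures.

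**Theorem 3.** *Let $T$ be finite, $\bar x\in F$, and $I:=\{t\in T\mid \ell_t=0\text{ on }F\}$. Then*

$$\operatorname{lip}\mathcal F(0,\bar x)=\operatorname{liplsc}^*\mathcal F(0,\bar x).$$

*This value is finite if and only if*

$$p_t=0\text{ on }F\quad\text{for all }t\in I. \tag{8}$$

*In that case $A=\operatorname{aff}F$, and all three moduli equal*

$$\min\{\|h\|\mid \bar x+h\in A,\ \ \bar a_t'h\le-p_t(\bar x)\text{ whenever }\ell_t(\bar x)=0\}. \tag{9}$$

**Proof.** For $t\in I$, the function $p_t$ vanishes on $R$, and hence on $A$. So if (8) fails, then $F\not\subset A$, and both moduli are infinite by Theorem 2(ii).

Assume (8), and let $x^0\in\operatorname{ri}F$. Then $\ell_t(x^0)<0$ for all $t\notin I$, so $x^0\in R$. Therefore $A=\operatorname{aff}F$. Furthermore,

$$A=\{x\mid\ell_t(x)\le0\ \forall t\in I\}.$$

Indeed, "$\subset$" is clear, and for $x$ in the right-hand side we have $x^0+\tau(x-x^0)\in F$ for small $\tau>0$.

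If $I=\emptyset$, then $A=\mathbb R^n$. Otherwise, Hoffman's error bound [14] provides $c>0$ such that $d(x,A)\le c\max_{t\in I}[\ell_t(x)]_+$ for all $x$. Let $c_1$ be a common Lipschitz constant of the functions $p_t$, $t\in I$, which vanish on $A$. For $x\in W_\varepsilon$,

$$d(x,A)\le c\,\varepsilon\max_{t\in I}p_t(x)\le c\,c_1\varepsilon\, d(x,A).$$

In both cases $W_\varepsilon\subset A$ for small $\varepsilon$, and Theorem 2(iii) applies. Substituting $y=\bar x+\delta h$ in (7) gives (9), since inactive rows impose no restriction for small $\delta$. □

**Remark 1.** For finite $T$, the same substitution shows that (9) is the Lipschitz-lsc modulus whenever $\bar x\in A$, even if (8) fails. The set $A$ can be found by a procedure in the spirit of facial reduction [4]. Put $F_0:=F$ and

$$F_{j+1}:=\{x\in F_j\mid p_t(x)=0\text{ for all }t\text{ such that }\ell_t=0\text{ on }F_j\}.$$

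By induction, $R\subset F_j$. Each step that changes the set lowers its dimension, and $F_{j+1}=F_j$ implies $\operatorname{ri}F_j\subset R$. Hence $A=\operatorname{aff}F_{n+1}$.

For infinite $T$, the Lipschitz modulus can be finite and strictly larger than the Lipschitz-lsc\* modulus (Example 3 below). To express it in general, define for $x\in W_\varepsilon$

$$U_t^\varepsilon(x):=\{g\in\ell_t+\varepsilon B_t\mid g(x)\le0\},$$

$$\kappa_\varepsilon(x):=\inf\left\{\frac{\|y-x\|}{\delta}\ \middle|\ y\in\mathbb R^n,\ \delta>0,\ \max_{g\in U_t^\varepsilon(x)}g(y)+\delta p_t(x)\le0\ \ \forall t\in T\right\}.$$

Each $U_t^\varepsilon(x)$ is nonempty, compact and convex, and depends only on the data of row $t$.

**Theorem 4.** *For any system (1), any row-wise structure and any $\bar x\in F$,*

$$\operatorname{lip}\mathcal F(0,\bar x)=\lim_{\varepsilon\downarrow0}\ \sup_{x\in W_\varepsilon\cap\mathbb B_\varepsilon(\bar x)}\kappa_\varepsilon(x).$$

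**Proof.** The supremum is nondecreasing in $\varepsilon$, so the limit exists.

Suppose that (2) holds with constant $k$ and radius $2\varepsilon$, and fix $x\in W_\varepsilon\cap\mathbb B_\varepsilon(\bar x)$. Form the enlarged system with one row $g\le0$ for each pair $(t,g)$ with $g\in U_t^\varepsilon(x)$, and give this row the structure $(L_t,|\cdot|_t)$.

For $0<\delta\le\varepsilon$, every selection from the sets $U_t^\varepsilon(x)+\delta B_t$ has the form $(\ell_t+e^2_t)_t$, where $\|e^2-e^1\|\le\delta$ for some $e^1$ with $\|e^1\|\le\varepsilon$ and $x\in\mathcal F(e^1)$. By (2) and Lemma 2, the set $R_\delta$ of the enlarged system is within distance $k\delta$ of $x$. Hence the Lipschitz-lsc modulus of the enlarged system at $(0,x)$ is at most $k$. By Theorem 2(i), so is its infimum (7). That infimum is at least $\kappa_\varepsilon(x)$, which proves "$\ge$".

Conversely, suppose that the supremum is less than $k$ for some $\varepsilon$. Let $\|e\|\le\varepsilon$ and $x\in\mathcal F(e)$ with $\|x-\bar x\|<\varepsilon$. For each $z\in\mathcal F(e)\cap\mathbb B_\varepsilon(\bar x)$ we have $\ell_t+e_t\in U^\varepsilon_t(z)$. Hence there are $y_z$ and $\delta_z>0$ with

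$$(\ell_t+e_t)(y_z)+\delta_zp_t(z)\le0\quad\forall t\in T,\qquad \|y_z-z\|<k\delta_z .$$

In particular, $y_z\in\mathcal F(e)$. These points $z$ affinely span $\operatorname{aff}\mathcal F(e)$. Apply Lemma 5 to the system $(\ell_t+e_t)_t$, with an affine basis chosen among them and the smallest of the corresponding $\delta_z$. It shows that the set $A$ of this system contains $\mathcal F(e)$.

Thus $(y_x,\delta_x)$ is admissible in (7) for the perturbed system at $x$, and Theorem 2(i) gives $\operatorname{liplsc}\mathcal F(e,x)<k$. By Lemma 3, $\operatorname{lip}\mathcal F(0,\bar x)\le k$. □

## 5. Lipschitz moduli under uniform perturbations

In this section the structure is uniform. We write $p:=p_t$ and $Z:=\{x\mid p(x)=0\}$, so $Z$ is the affine subspace on which all perturbations vanish. We first specialize Theorem 2. The result contains Theorem 1 and isolates the one case that needs further analysis.

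**Proposition 2.** *Let the structure be uniform and $\bar x\in F$. Then*

$$\operatorname{liplsc}\mathcal F(0,\bar x)=\frac{p(\bar x)}{d_*(0_n,C_{\bar x})}. \tag{10}$$

*If SSCQ holds or $\bar x\notin Z$, the three moduli coincide. If SSCQ fails, then $\operatorname{liplsc}^*\mathcal F(0,\bar x)$ equals $0$ when $F\subset Z$, and $\infty$ otherwise.*

**Proof.** Suppose that $f(x^0)<0$. Every point at which $f$ is negative belongs to $R$. If $x\in W_\varepsilon$, then $f(x)\le\varepsilon p(x)<\infty$, so $f$ is negative on an initial part of the segment from $x^0$ to $x$. Hence $F\subset W_\varepsilon\subset A$, and all three moduli equal $\kappa(\bar x)$ by Theorem 2(iii). The restriction $y\in A$ in (7) is now redundant. If $p(\bar x)=0$, the choice $y=\bar x$ gives $\kappa(\bar x)=0$. Otherwise, (10) follows by rescaling $\delta$ and applying Lemma 4 with $H=\mathbb R^n$ and $\pi_t\equiv1$.

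If SSCQ fails, then $0_n\in C_{\bar x}$ and $R=F\cap Z$. Consequently $F\cap A=F\cap Z$, and $\kappa$ vanishes on this set. All assertions follow from Theorem 2(i) and (ii). □

It remains to compute the Lipschitz modulus for $\bar x\in Z$. For $x\in W_\varepsilon\setminus Z$, define

$$r_t^\varepsilon(x):=[-\ell_t(x)-\varepsilon p(x)]_+,$$

$$E_\varepsilon(x):=\big\{g\in\mathcal A\mid (g,0)\in\operatorname{cl}\operatorname{conv}\{(\ell_t,r_t^\varepsilon(x)),\ t\in T\}\big\}.$$

The number $r_t^\varepsilon(x)$ is the part of the slack of row $t$ at $x$ that no perturbation of size $\varepsilon$ can remove. The set $E_\varepsilon(x)$ is closed and convex, and it grows with $\varepsilon$. Since $\ell_t(x)+r_t^\varepsilon(x)=\max\{\ell_t(x),-\varepsilon p(x)\}$, we have

$$|\ell_t(x)+r^\varepsilon_t(x)|\le\varepsilon p(x)\quad\forall t\in T,\qquad |g(x)|\le\varepsilon p(x)\quad\forall g\in E_\varepsilon(x). \tag{11}$$

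For $g\in\mathcal A$ we also put

$$N_x(g):=\min\{\|\nabla h\|_*\mid h\in g+L,\ h(x)=0\}.$$

The set in this minimum is nonempty because $x\notin Z$.

**Theorem 5.** *Let the structure be uniform and $\bar x\in F\cap Z$. Then*

$$\operatorname{lip}\mathcal F(0,\bar x)=\lim_{\varepsilon\downarrow0}\ \sup\left\{\frac{p(x)}{N_x(g)}\ \middle|\ x\in\big(W_\varepsilon\cap\mathbb B_\varepsilon(\bar x)\big)\setminus Z,\ \ g\in E_\varepsilon(x),\ \ \|\nabla g\|_*\le\varepsilon\right\}. \tag{12}$$

**Proof.** The supremum is nondecreasing in $\varepsilon$. Denote its limit by $\mu$.

*Step 1: $\operatorname{lip}\mathcal F(0,\bar x)\le\mu$.* Let $0<k<\operatorname{lip}\mathcal F(0,\bar x)$. By Lemma 3 there are $(e^j,x_j)\to(0,\bar x)$ with $x_j\in\mathcal F(e^j)$ and $\operatorname{liplsc}\mathcal F(e^j,x_j)>k$. Formula (10), applied to the perturbed systems, provides

$$h_j\in\operatorname{cl}\operatorname{conv}\{\ell_t+e^j_t,\ t\in T\}\quad\text{with}\quad h_j(x_j)=0,\quad k\|\nabla h_j\|_*<p(x_j).$$

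Thus $x_j\notin Z$. Since $p(x_j)\to p(\bar x)=0$, we have $\nabla h_j\to0_n$.

For fixed $j$, write $h_j=\lim_i\sum_t\lambda^i_t(\ell_t+e_t^j)$ with finitely supported convex weights $\lambda^i$. Passing to a subsequence, we may assume that $\sum_t\lambda_t^ie^j_t\to w_j\in L$, where $|w_j|\le\|e^j\|$. Put

$$g_j:=h_j-w_j=\lim_i\sum_t\lambda^i_t\ell_t .$$

Then $\nabla g_j\to0_n$ and $N_{x_j}(g_j)\le\|\nabla h_j\|_*<p(x_j)/k$.

Fix $\varepsilon>0$. For $j$ so large that $\|e^j\|\le\varepsilon$, we have $x_j\in W_\varepsilon$ and

$$0\le r^\varepsilon_t(x_j)\le-(\ell_t+e_t^j)(x_j)\qquad\forall t\in T.$$

Since $h_j(x_j)=0$, it follows that $\lim_i\sum_t\lambda_t^ir_t^\varepsilon(x_j)=0$, so $g_j\in E_\varepsilon(x_j)$. Hence $(x_j,g_j)$ is admissible in (12) for large $j$. This shows $\mu\ge k$.

*Step 2: $\mu\le\operatorname{lip}\mathcal F(0,\bar x)$.* Let $0<k<\mu$. For each $\varepsilon>0$, choose an admissible pair $(x,g)$ in (12) and $h\in g+L$ such that $h(x)=0$ and $k\|\nabla h\|_*<p(x)$. As $\varepsilon\downarrow0$, we have $x\to\bar x$, and both $\nabla g$ and $\nabla h$ tend to $0_n$. The function $h-g\in L$ vanishes at $\bar x\in Z$. Therefore $|h-g|\to0$.

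Choose $w\in L$ with $|w|=1$ and $w(x)=p(x)$. Consider the affine map $\Phi:\mathcal A\times\mathbb R\to\mathcal A$ given by

$$\Phi(\ell,r):=\ell+(h-g)+\frac{g(x)-\ell(x)-r}{p(x)}\,w .$$

It satisfies $\Phi(\ell,r)(x)=-r$ and $\Phi(g,0)=h$. Define $e_t\in L$ by

$$\ell_t+e_t:=\Phi(\ell_t,r^\varepsilon_t(x)).$$

Then $x\in\mathcal F(e)$, and (11) gives $\|e\|\le|h-g|+2\varepsilon\to0$. Since $g\in E_\varepsilon(x)$ and $\Phi$ is affine and continuous,

$$h=\Phi(g,0)\in\operatorname{cl}\operatorname{conv}\{\ell_t+e_t,\ t\in T\}.$$

Now (10) yields $\operatorname{liplsc}\mathcal F(e,x)\ge p(x)/\|\nabla h\|_*>k$. By Lemma 3, $\operatorname{lip}\mathcal F(0,\bar x)\ge k$. □

For bounded coefficients, this formula leads to a dichotomy.

**Theorem 6.** *Let the structure be uniform and $\bar x\in F$. Assume that $\{\bar a_t,\ t\in T\}$ is bounded and that SSCQ fails. Then*

$$\operatorname{lip}\mathcal F(0,\bar x)=\begin{cases}0&\text{if }W_\varepsilon\cap\mathbb B_\varepsilon(\bar x)\subset Z\text{ for some }\varepsilon>0,\\ \infty&\text{otherwise.}\end{cases}$$

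**Proof.** If $\bar x\notin Z$, the modulus is infinite by (10). Let $\bar x\in Z$. In the first case, the supremum in (12) is taken over the empty set for small $\varepsilon$, so the modulus is $0$. Assume from now on that the second case holds.

The set $S:=\{g\in\operatorname{cl}\{\ell_t,\ t\in T\}\mid g(\bar x)=0\}$ is compact. We claim that $0\in\operatorname{conv}S$. If not, separation gives $d\in\mathbb R^n$ with $(\nabla g)'d<0$ for all $g\in S$ (any $d$ will do if $S=\emptyset$). There is then $\tau>0$ such that

$$\ell_t(\bar x)\ge-\tau\ \Longrightarrow\ \bar a_t'd\le-\tau .$$

Otherwise, by boundedness, a sequence of rows would converge to some $g\in S$ with $(\nabla g)'d\ge0$. With $M:=\sup_t\|\bar a_t\|_*$, we obtain

$$f(\bar x+sd)\le\max\{-s\tau,\,-\tau+sM\|d\|\}<0$$

for small $s>0$. This contradicts the failure of SSCQ and proves the claim.

Write $0=\sum_{i=1}^m\lambda_ig_i$ with $g_i\in S$, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Given $\varepsilon>0$, put $\eta:=\varepsilon\min_i\lambda_i$, and choose $x\in(W_\eta\cap\mathbb B_\eta(\bar x))\setminus Z$. Then $g_i(x)\le\eta p(x)$ for all $i$, and therefore

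$$g_i(x)=-\frac1{\lambda_i}\sum_{j\ne i}\lambda_jg_j(x)\ge-\frac{\eta}{\lambda_i}\,p(x)\ge-\varepsilon p(x).$$

Hence $r^\varepsilon_t(x)\to0$ along any sequence of rows converging to $g_i$, so $g_i\in E_\varepsilon(x)$. By convexity, $0\in E_\varepsilon(x)$. Since $N_x(0)=0<p(x)$, the supremum in (12) is infinite for every $\varepsilon$. □

## 6. The Lipschitz modulus under LHS perturbations

For LHS perturbations, $L$ is the space of linear functions, $p(x)=\|x\|$ and $Z=\{0_n\}$. Part (ii) of the next theorem answers the question left open in [8, Section 5].

**Theorem 7.** *Consider LHS perturbations, and let $0_n\in F$.*

*(i) For arbitrary coefficients,*

$$\operatorname{lip}\mathcal F(0,0_n)=\lim_{\varepsilon\downarrow0}\ \sup\left\{\frac{\|x\|^2}{v}\ \middle|\ 0<\|x\|\le\varepsilon,\ \ f(x)\le\varepsilon\|x\|,\ \ (u,v)\in E_\varepsilon(x),\ \ \|u\|_*\le\varepsilon\right\}. \tag{13}$$

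*(ii) Assume that $\{\bar a_t,\ t\in T\}$ is bounded. If SSCQ fails, and in particular if $F=\{0_n\}$, then*

$$\operatorname{lip}\mathcal F(0,0_n)=\begin{cases}0&\text{if }0_n\in\operatorname{int}C_{0_n},\\ \infty&\text{otherwise.}\end{cases}$$

**Proof.** (i) Let $g=(u,v)\in E_\varepsilon(x)$. All $\bar b_t$ are nonnegative, so $v\ge0$. Moreover,

$$N_x(g)=\min\{\|\tilde u\|_*\mid\tilde u'x=v\}=v/\|x\|.$$

Thus (13) is a restatement of (12).

(ii) For bounded $\bar a_t$, any point with $f<0$ is interior to $F$. Hence $F=\{0_n\}$ excludes SSCQ.

If SSCQ fails, then $f(0_n)=0$. By (5), $0_n\in\operatorname{int}C_{0_n}$ if and only if $f\ge c\|\cdot\|$ for some $c>0$. This inequality implies $W_\varepsilon=\{0_n\}$ for $\varepsilon<c$. Conversely, if $W_\varepsilon\cap\mathbb B_\varepsilon(0_n)=\{0_n\}$, then $f\ge\varepsilon\|\cdot\|$ on $\mathbb B_\varepsilon(0_n)$, and by convexity on all of $\mathbb R^n$. Theorem 6 completes the proof. □

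After a translation, Theorem 7 also applies to the perturbations $e_t=(a_t-\bar a_t)'(\cdot-\bar x)$, which preserve the feasibility of a given $\bar x$. Their study was proposed in [8, Remark 1].

**Example 2.** For $q>1$, consider the system $\{tx\le|t|^q,\ t\in[-1,1]\}$ in $\mathbb R$. Here $F=\{0\}$ and $C_0=\{0\}$, so Theorem 7(ii) gives $\operatorname{lip}\mathcal F(0,0)=\infty$ for every $q>1$.

In [8, Example 4] the modulus is stated to be $4$ for $q=2$ and $0$ for $q>2$, so we also verify our value directly. For small $\eta,\delta>0$, take the coefficients

$$a^1_t:=t-\min\{[t]_+,\eta\},\qquad a_t^2:=a^1_t+\delta .$$

The point $x=\eta^{q-1}$ is feasible for $a^1$, because $a^1_t\le0$ for $t\le\eta$, and $(t-\eta)\eta^{q-1}\le t^q$ for $t>\eta$. For $a^2$, the row $t=0$ forces all feasible points to be nonpositive. Thus (2) would require $\eta^{q-1}\le k\delta$, which fails as $\delta\downarrow0$ with $\eta$ fixed.

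Both perturbations are continuous in $t$. The computation in [8] compares the perturbed feasible sets only with the nominal one, and the values found there are those of the calmness modulus.

The last example shows that boundedness is essential in Theorems 6 and 7(ii).

**Example 3.** Let $\alpha>0$. In Euclidean $\mathbb R^2$, put $\varphi_s(x):=2sx_1-s^2-\alpha x_2$, and consider LHS perturbations of the system with rows

$$\ell_0(x):=x_2,\qquad \ell_{j,s}(x):=j\varphi_s(x)-1\quad(j\in\mathbb N,\ s\in\mathbb R).$$

Let $P:=\{x\mid\varphi_s(x)\le0\ \forall s\}=\{x\mid x_1^2\le\alpha x_2\}$. Then $F=\{0_2\}$ and $W_\varepsilon=\{x\in P\mid x_2\le\varepsilon\|x\|\}$. SSCQ fails, and both lower moduli are zero by Proposition 2. We claim that

$$\operatorname{lip}\mathcal F(0,0_2)=\alpha .$$

Let $\varepsilon<1$ and $x\in W_\varepsilon$ with $0<\|x\|\le\varepsilon$. Then $r^\varepsilon_0(x)=0$ and

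$$r_{j,s}^\varepsilon(x)=(1-\varepsilon\|x\|)+j|\varphi_s(x)|.$$

Consider convex weights that define some $g\in E_\varepsilon(x)$ in the limit. The total weight of the rows $(j,s)$ must tend to zero, and so must $\sum\lambda_{j,s}\,j\varphi_s(x)$. Therefore $g-\ell_0$ is nonpositive on $P$ and vanishes at $x$.

If $x\in\operatorname{int}P$, this forces $g=\ell_0$, which is not admissible in (13). Otherwise $x=(s,s^2/\alpha)'$ with $s\neq0$, and $g=\ell_0+\nu\varphi_s$ for some $\nu\ge0$. Every such $g$ belongs to $E_\varepsilon(x)$: give weight $\nu/j$ to row $(j,s)$ and the remaining weight to row $0$, and let $j\to\infty$. For $g=(u,v)$ we find

$$u=(2\nu s,\ 1-\nu\alpha)',\qquad v=\nu s^2,\qquad \frac{\|x\|^2}{v}=\frac{1+s^2/\alpha^2}{\nu}.$$

Admissibility requires $|s|\le\varepsilon$ and $|1-\nu\alpha|\le\varepsilon$, and it holds for $\nu=1/\alpha$ and small $s\ne0$. Formula (13) now gives the claim.

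Now append the trivial row $0_2'x\le0$. Since SSCQ fails, this does not change $\operatorname{cl}\operatorname{conv}\{\ell_t,\ t\in T\}$. However, $0\in E_\varepsilon(x)$ for all the points $x$ above, so the Lipschitz modulus becomes infinite. For unbounded coefficients, therefore, this modulus is not determined by the closed convex hull of the rows, and no formula in terms of that set alone can replace (13).

## 7. Conclusions

The table summarizes the moduli at $(0,\bar x)$ for $\bar x\in F$. Here $\kappa=1/d_*(0_n,D_{\bar x})$. Whenever the condition stated in an entry fails, the modulus is infinite.

| | Any system, any row-wise structure | Finite $T$, any row-wise structure | Uniform structure, bounded $\bar a_t$, SSCQ fails |
|---|---|---|---|
| liplsc | $\kappa$ if $\bar x\in A$ | (9) if $\bar x\in A$ | $0$ if $\bar x\in Z$ |
| liplsc\* | $\kappa$ if $F\subset A$ | (9) if (8) holds | $0$ if $F\subset Z$ |
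| lip | limit in Theorem 4 | (9) if (8) holds | $0$ if $W_\varepsilon\cap\mathbb B_\varepsilon(\bar x)\subset Z$ for some $\varepsilon>0$ |

- The formulae for the two lower moduli require neither a constraint qualification nor a bound on the coefficients. The same is true of the Lipschitz modulus of a finite system.
- Theorem 7(ii) supplies the entry missing from the table in [8, Section 7].
- The formulae in Theorems 4, 5 and 7(i) are exact and use only the nominal rows and the structure. They involve points near $\bar x$, so they are not point-based in the strict sense. Example 3 shows that the Lipschitz modulus can depend on the curvature of the constraints.

**Remark 2.** The independence of the perturbations of different rows is used in Lemma 2, and the finite dimension of the space of variables in Lemmas 2, 3 and 5. Perturbations that couple several rows, and infinite-dimensional spaces of variables, are not covered by our results.
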